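# Exact Minimax Extrapolation of an Analytic Density beyond the End of Follow-Up

Claude

*Autonomous unpublished manuscript*

We consider estimation of the density, the distribution function and the restricted mean at a fixed point beyond the right endpoint of the censoring distribution. The density lies in a known ball of functions analytic in a strip, and the censoring is independent with unknown law. Under a logarithmic integrability condition on that law, we find the exact asymptotics of the local minimax quadratic risk at every density whose norm is less than the radius of the ball. If the condition fails, the rate is unattainable. The constant is an explicit functional of the whole follow-up period times the minimax risk of a fixed Gaussian problem, which we locate within a factor 1.25. An estimator that does not use the censoring law attains it. For equal-tailed confidence intervals, the optimal length is found in closed form.

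*Keywords:* analytic continuation, asymptotic local minimax risk, harmonic measure, Kaplan–Meier estimator, random censorship, Szegő function.

## 1 Introduction

Suppose that survival times $X_1,\dots,X_n$, with distribution function $F$ and density $f$, are censored by times $Y_1,\dots,Y_n$ with distribution function $G$. All $2n$ variables are independent. The data are $Z_i=\min(X_i,Y_i)$ and $\Delta_i=\mathbf 1\{X_i\le Y_i\}$. Since a study has to stop, $\tau=\inf\{y:G(y)=1\}$ is finite, and nothing is observed after $\tau$. Survival after $\tau$ is nevertheless needed, for example in the economic evaluation of trials, where it is usually read off a parametric fit (Latimer (2013)). We ask exactly how well it can be estimated in a nonparametric class of analytic densities.

For uncensored data, Golubev and Levit (1996) found the exact local minimax risk for an analytic density at a point. Belitser (1998) showed that under censoring, for densities analytic in a strip of half-width $\delta$, this risk is asymptotically
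$$\frac{f(x)}{2\pi\delta(1-G(x))}\,\frac{\log n}{n}.\tag{1}$$
His condition on the tails excludes $\tau<\infty$. He observed that analytic functions have a "long memory", so that distant observations carry information about $f(x)$. The constant in (1), however, involves only the point $x$.

Ibragimov (2004, 2006) studied the risk for analytic densities when only the observations in a bounded set are recorded. In numerical analysis, the error of analytic continuation is known to obey a power law, whose exponent goes back to the two-constants theorem. See Trefethen (2020) for strips and discs, Demanet and Townsend (2019) for noisy samples on an interval, and Grabovsky and Hovsepyan (2020) for matching orders with $L_2$ errors in special geometries. We know of no earlier result giving the exact asymptotics of the statistical minimax risk in such a problem.

The idea is as follows. Cut the strip along $(-\infty,\tau]$ and map what remains onto $0<\operatorname{Re}\zeta<1$, with the cut going to $\operatorname{Re}\zeta=1$. Multiply the unknown function by $n^{\zeta/2}$ and by an analytic factor that standardizes the variance $f/(1-G)$ on the cut. The Fourier transform of the product can be estimated by Kaplan–Meier integrals. The errors on the two sides of the cut coincide, but the rapid oscillation of $n^{\zeta/2}$ makes the transformed errors asymptotically white. What is left is a Gaussian problem free of $n$, $f$ and $G$.

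Multipliers of this type are due to Carleman (1926) and Goluzin and Krylov (1933). Our least favourable perturbations are modelled on the Szegő–Widom asymptotics for polynomials on an arc (Widom (1969)). Describing a minimax constant through a scale-invariant Gaussian problem follows Donoho and Low (1992).

We prove that this reduction loses nothing asymptotically. Under the conditions of Section 2, the factor $\log n/n$ in (1) becomes a power $n^{-\omega}$. The value $f(x)/(1-G(x))$ gives way to a geometric mean of $f/(1-G)$ over the entire follow-up, weighted by harmonic measure. This is the exact form of the long memory.

## 2 Definitions and main results

Write $\hat h(t)=\int e^{ity}h(y)\,dy$ and fix $\delta,P>0$.

**Definition.** Let $\mathcal H$ be the Hilbert space of real functions with
$$\|h\|^2=\frac1{2\pi}\int\cosh^2(\delta t)\,|\hat h(t)|^2dt<\infty .\tag{2}$$
Let $\mathcal F$ be the set of probability densities with $\|f\|^2\le P$.

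This is the class $\mathcal F_\delta(P)$ of Belitser (1998). Functions in $\mathcal H$ are analytic in $S=\{|\operatorname{Im}z|<\delta\}$, and $|h|+|h'|\le C\|h\|$ on the real line.

Fix $x>\tau$. We estimate either $\Psi(f)=f(x)$, in which case we put $k=0$ and $w=0$, or
$$\Psi(f)=\int_{-\infty}^x w(y)f(y)\,dy,\qquad w(y)\sim\frac{(x-y)^{k-1}}{\Gamma(k)}\quad\text{as }y\uparrow x,\tag{3}$$
where $k\ge1$ and $w$ is bounded and measurable. Thus $F(x)$ has $k=1$. If $X$ is a log-lifetime, the restricted mean $\mathbf E\min(e^X,e^x)$ equals $e^x(1-\Psi(f))$ with $w(y)=1-e^{y-x}$ and $k=2$.

Neighbourhoods $V\subseteq\mathcal F$ are taken in the $L_1$ distance. The local minimax risk, for fixed $G$, is
$$r_n(V)=\inf_{\tilde\Psi_n}\sup_{f\in V}\mathbf E_f(\tilde\Psi_n-\Psi(f))^2,$$
with the infimum over all estimators. We abbreviate $\lim_{V\downarrow f_0}\limsup_{n}\sup_{f\in V}$ to $\operatorname{Lim}_{f_0}$. This is the largest upper limit along sequences $f_n\to f_0$.

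For real $b$ and $\eta$, and for $y>b$, put
$$\omega_b(y)=\frac2\pi\arcsin e^{-\pi(y-b)/(2\delta)},\qquad y_b(\eta)=b-\frac{2\delta}\pi\log\cosh\frac{\pi\eta}2 .\tag{4}$$
Let $\omega=\omega_\tau(x)\in(0,1)$, and define a measure $\mu$ on $(-\infty,\tau]$ by
$$\int q\,d\mu=\int q(y_\tau(\eta))\,p_\omega(\eta)\,d\eta,\qquad p_\omega(\eta)=\frac{\sin\pi\omega}{2(\cosh\pi\eta+\cos\pi\omega)}.\tag{5}$$
This is the harmonic measure of $S\setminus(-\infty,\tau]$ at $x$, restricted to the cut. Its mass is $\omega$. Its density is of order $(\tau-y)^{-1/2}$ near $\tau$ and decays exponentially at $-\infty$.

Our condition on the censoring is
$$\int_{\tau-1}^{\tau}\frac{|\log(1-G(y))|}{\sqrt{\tau-y}}\,dy<\infty.\tag{6}$$
It holds if $G$ has an atom at $\tau$, or if $1-G$ vanishes there like a power, as with staggered entry. No continuity of $G$ is required. Put
$$\beta_n=n^{-\omega/2}\Big(\frac{2\delta\cot(\pi\omega/2)}{\log n}\Big)^{k},$$
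$$s^2(f)=\frac{\tan(\pi\omega/2)}{2\pi\delta}\,\big\{4(P-\|f\|^2)\big\}^{1-\omega}\exp\Big\{\int\log\frac f{1-G}\,d\mu\Big\}.\tag{7}$$
The integral $\int\log f\,d\mu$ is always finite (Lemma 3). So for $\|f\|^2<P$ we have $s(f)>0$, and $s(f)<\infty$ exactly when (6) holds.

**Definition.** Let $(g,\theta)=\int g\theta\,dt$, and let $W$ be standard Gaussian white noise on $\mathbb R$. In the *limit experiment* one observes $\xi(g)=(g,\theta)+W(g)$ for real $g\in L_2$, where
$$\theta\in\Theta=\Big\{\theta\in L_2:\int e^{2t}\theta^2(t)\,dt\le1\Big\}.$$
With $\ell_\omega(t)=e^{(1-\omega)t}$, set
$$\kappa(\omega)=\inf_T\sup_{\theta\in\Theta}\mathbf E\big(T(\xi)-(\ell_\omega,\theta)\big)^2 .\tag{8}$$

Lemma 2 shows that
$$\tfrac45\,\kappa_L(\omega)\le\kappa(\omega)<\kappa_L(\omega),\qquad \kappa_L(\omega)=\frac{\pi}{2\sin\pi\omega},\tag{9}$$
where $\kappa_L$ is the minimax risk of linear rules.

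**Theorem 1.** *There is an estimator $\tilde\Psi_n$, depending only on $\delta$, $P$ and $\Psi$, with the following property. For every $G$ that has $\tau<x$ and satisfies (6), and every $f_0\in\mathcal F$,*
$$\operatorname{Lim}_{f_0}\ \beta_n^{-2}\,\mathbf E_f(\tilde\Psi_n-\Psi(f))^2\le\kappa(\omega)\,s^2(f_0).$$
*A simpler estimator, which given a pilot sample is one Kaplan–Meier integral plus a constant, clipped to a fixed interval, satisfies the same bound with $\kappa_L$ in place of $\kappa$.*

Both estimators are defined in Section 4.

**Theorem 2.** *Let $G$ be any distribution function with $\tau<x$. Let $f_0\in\mathcal F$ satisfy $\|f_0\|^2<P$. Then, for every neighbourhood $V$ of $f_0$,*
$$\liminf_{n\to\infty}\beta_n^{-2}r_n(V)\ge\kappa(\omega)\,s^2(f_0).$$
*The right-hand side is infinite if (6) fails.*

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$\lim_{V\downarrow f_0}\liminf_{n}\beta_n^{-2}r_n(V)=\lim_{V\downarrow f_0}\limsup_{n}\beta_n^{-2}r_n(V)=\kappa(\omega)\,s^2(f_0).$$

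For confidence intervals we bound each tail separately, as in Huber (1968). Let $0<\alpha<1/2$, and let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. Call intervals $[\underline\Psi_n,\overline\Psi_n]$ *valid at* $f_0$ if
$$\operatorname{Lim}_{f_0}\mathbf P_f\{\Psi(f)<\underline\Psi_n\}\le\alpha,\qquad\operatorname{Lim}_{f_0}\mathbf P_f\{\Psi(f)>\overline\Psi_n\}\le\alpha .$$
Say that they have *half-length at most* $c$ if $\operatorname{Lim}_{f_0}\mathbf P_f\{\overline\Psi_n-\underline\Psi_n>2c'\beta_n\}=0$ for every $c'>c$. Put
$$c_\alpha(\omega)=z_\alpha^{\omega}\Big(\frac{\pi}{2\,\omega^{\omega}(1-\omega)^{1-\omega}\sin\pi\omega}\Big)^{1/2}.$$

**Theorem 3.** *There are intervals, depending only on $\delta,P,\Psi,\alpha$, that are valid and have half-length at most $c_\alpha(\omega)s(f_0)$ for all $G$ and $f_0$ as in Theorem 1. If also $\|f_0\|^2<P$, no valid intervals achieve a smaller number.*

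*Remark 1.* Compared with censoring everybody at $\tau$, earlier losses act asymptotically as if $n$ were multiplied by
$$\exp\Big\{\omega^{-1}\int\log(1-G)\,d\mu\Big\}.$$
This factor depends on neither $f$ nor $\kappa$. It is the counterpart of $1-G(x)$ in (1).

*Remark 2.* We have no closed form for $\kappa$. Put $r=1/(2-2\omega)$. The substitution $t=r\log u$ turns (8) into estimation of $\sqrt r\int_0^\infty\vartheta(u)\,du$ in white noise, given $\int u^{2r}\vartheta^2du\le1$. This is the Fourier form of pointwise estimation on a Sobolev ball of order $r$. As $x$ moves from $\tau$ to infinity, $r$ falls from $\infty$ to $1/2$.

*Remark 3.* Unlike (1), the risk depends on the unused part $P-\|f\|^2$ of the constraint. This is why we use $L_1$ neighbourhoods rather than shrinking balls in the norm (2).

*Remark 4.* Applied to log-lifetimes, the results concern densities analytic in a sector. For suitable $\delta$ and $P$ these include the Weibull, gamma, log-normal and log-logistic laws.

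## 3 Preliminaries

### 3.1 The Kaplan–Meier estimator

Write $\bar F=1-F$, $H(y)=\mathbf P\{Z_1\ge y\}$ and
$$v(y)=f(y)\bar F(y)/H(y)=f(y)/\mathbf P\{Y_1\ge y\}.$$
Let $\nu(y)=\#\{i:Z_i\ge y\}$, with the convention $1/\nu=0$ when $\nu=0$. Let $\tilde F$ be the right-continuous Kaplan–Meier estimator. By Gill (1980), whenever $\nu(y)>0$,
$$\tilde F(y)-F(y)=\bar F(y)\int_{-\infty}^y\frac{1-\tilde F(t-)}{\bar F(t)\nu(t)}\,dM(t),\tag{10}$$
where $M$ is a square integrable martingale with $d\langle M\rangle=\nu\,dF/\bar F$.

Since $\nu$ is binomial, the inequalities $1/\nu\le2/(\nu+1)$ and $1/\nu^2\le6/((\nu+1)(\nu+2))$ give $\mathbf E\nu^{-1}\le2/(nH)$ and $\mathbf E\nu^{-2}\le6/(nH)^2$. If $H(b)>0$, Doob's inequality and $\bar F\ge H$ then yield
$$\mathbf E\sup\{(\tilde F(y)-F(y))^2:\ y\le b,\ \nu(y)>0\}\le\frac{8}{nH(b)^4}.\tag{11}$$

**Lemma 1.** *Let $H(b)>0$. Let $\phi$ vanish on $(b,\infty)$, with $\int\phi^2v\,dy<\infty$. Put $\psi(y)=\int_y^\infty\phi\,dF$ and*
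$$\mathcal M(\phi)=\int_{-\infty}^b\Big(\phi-\frac\psi{\bar F}\Big)\frac{1-\tilde F(y-)}{\nu(y)}\,dM(y).$$

*(a) On $\{\nu(b)>0\}$ we have $\int\phi\,d(\tilde F-F)=\mathcal M(\phi)$. Moreover $\mathbf E\mathcal M(\phi)=0$ and*
$$\mathbf E\mathcal M(\phi)^2\le\frac8{n\bar F(b)^4}\int\phi^2v\,dy.\tag{12}$$

*(b) Let $F$, $G$ and $\phi$ depend on $n$. Suppose that $H(b)\ge c>0$, $|\phi|\le C$, $\sup|\psi|\to0$ and $\int\phi^2v\,dy\to\sigma^2$. Then $\sqrt n\mathcal M(\phi)$ converges to $N(0,\sigma^2)$ in law, together with its second moment.*

*Proof.* The identity follows from (10) by the product rule and Fubini's theorem. The predictable variation of $\mathcal M(\phi)$ is
$$\int^b(\phi-\psi/\bar F)^2\,(1-\tilde F(y-))^2\,\frac{dF}{\nu\bar F}.$$
Its mean is at most $2n^{-1}\bar F(b)^{-2}\int(\phi-\psi/\bar F)^2v\,dy$. Also
$$\psi(y)^2\le\int_y^b\phi^2dF\le\mathbf P\{Y_1\ge y\}\int\phi^2v\,dy,$$
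so that $\int\psi^2v\le\int\phi^2v$. This proves (12).

In (b), $\nu/n-H$ and $\tilde F-F$ tend to zero in probability, uniformly on $(-\infty,b]$. Hence $n$ times the predictable variation tends to $\sigma^2$ in probability. It is bounded in $L_2$ by the estimate for $\mathbf E\nu^{-2}$, so its mean converges too. The integrand of $\sqrt n\mathcal M(\phi)$ is uniformly $O_P(n^{-1/2})$. Rebolledo's martingale central limit theorem (Andersen et al. (1993), Section II.5) therefore applies. □

### 3.2 The limit experiment

Put $[\ell]^2=\int\ell^2(1+e^{2t})^{-1}dt$, $K_\lambda\ell=\ell/(1+\lambda^2e^{2t})$ and $K=K_1$. As an estimator of $(\ell,\theta)$, the statistic $\xi(K_\lambda\ell)$ has bias $-\lambda^2(e^{2t}K_\lambda\ell,\theta)$. Therefore
$$\sup_\Theta\mathbf E\big(\xi(K\ell)-(\ell,\theta)\big)^2\le\|K\ell\|_2^2+\|e^tK\ell\|_2^2=[\ell]^2.\tag{13}$$

Beta integrals give $[\ell_\omega]^2=\kappa_L$. They also give the standard deviation $\sigma_\lambda$ and the maximal absolute bias $B_\lambda$ of $\xi(g_\lambda)$, where $g_\lambda=K_\lambda\ell_\omega$:
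$$\sigma_\lambda=\lambda^{\omega-1}\sqrt{\omega\kappa_L},\qquad B_\lambda=\lambda^{\omega}\sqrt{(1-\omega)\kappa_L}.$$
The maximal bias is attained at $\pm\theta_\lambda$, where $\theta_\lambda=g_\lambda/\|e^tg_\lambda\|_2$, and
$$\|\theta_\lambda\|_2=\lambda\sqrt{\omega/(1-\omega)},\qquad(\ell_\omega,\theta_\lambda)=\sigma_\lambda\|\theta_\lambda\|_2+B_\lambda.\tag{14}$$
These are the hardest one-dimensional subproblems of Donoho (1994).

A *rule* consists of orthonormal compactly supported functions $e=(e_1,\dots,e_d)$, a function $\ell'$ in their span, and a bounded continuous function $T$ on $\mathbb R^d$.

**Lemma 2.** *(a) There is a countable list of rules such that, for all $\omega\in(0,1)$ and $\varepsilon>0$, one of them satisfies*
$$[\ell_\omega-\ell']\le\varepsilon,\qquad\sup_\Theta\mathbf E\big(T(\xi(e))-(\ell',\theta)\big)^2\le\kappa(\omega)+\varepsilon .$$

*(b) $\kappa(\omega)$ is the supremum of the Bayes risks of finitely supported priors on $\Theta$.*

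*(c) The inequalities (9) hold.*

*Proof.* Divide $[-j,j]$ into intervals of length $1/j$. Let $e$ consist of their normalized indicators, and let $\Pi_j$ be the projection on the span of $e$. The intersection $\Theta_j$ of $\Theta$ with this span is a compact ellipsoid, for which $\xi(e)$ is sufficient. Let $\kappa_j\le\kappa$ be the minimax risk on $\Theta_j$. Let $T^0$ be a bounded estimator with maximal risk there at most $\kappa_j+1/j$.

With $\mathbf N$ a standard normal vector, put
$$T(u)=e^{1/j}\,\mathbf E\,T^0\big(e^{-1/j}u+(1-e^{-2/j})^{1/2}\mathbf N\big),\qquad\ell'=\Pi_j\ell_\omega .$$
This is a rule. For $\theta\in\Theta$ we have $e^{-1/j}\Pi_j\theta\in\Theta_j$. By Jensen's inequality, $T(\xi(e))$ therefore estimates $(\ell',\theta)$ with risk at most $e^{2/j}(\kappa_j+1/j)$. By dominated convergence, $[\ell_\omega-\Pi_j\ell_\omega]\to0$.

By (13), $|\kappa(\omega)^{1/2}-\kappa(\omega')^{1/2}|\le[\ell_\omega-\ell_{\omega'}]$, which tends to zero as $\omega'\to\omega$. So the rules built for all $j$ and all rational $\omega$ prove (a).

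Again by (13),
$$\kappa^{1/2}\le e^{1/j}(\kappa_j+1/j)^{1/2}+[\ell_\omega-\Pi_j\ell_\omega].$$
Thus $\kappa_j\to\kappa$, and (b) follows from the minimax theorem on $\Theta_j$.

On the segment $[-\theta_1,\theta_1]$ the problem is that of a bounded normal mean. Its linear minimax risk is $(\ell_\omega,\theta_1)^2/(1+\|\theta_1\|_2^2)=\kappa_L$. For a bounded normal mean, the linear minimax risk is at most $5/4$ times the minimax risk (Donoho, Liu and MacGibbon (1990)). This gives the first inequality in (9).

For the second we perturb the linear rule, in the manner of Sacks and Strawderman (1982). Choose a compactly supported $g\in L_2$ with $(g,\theta_1)=\pi/2$, and let $B(\theta)$ be the bias of $\xi(g_1)$. The risk of $\xi(g_1)+\varepsilon\sin\xi(g)$ is at most
$$\sigma_1^2+B(\theta)^2+2\varepsilon e^{-\|g\|_2^2/2}\big\{B(\theta)\sin(g,\theta)+(g_1,g)\cos(g,\theta)\big\}+\varepsilon^2 .$$
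The expression in braces is bounded on $\Theta$ and equals $-B_1$ at $\pm\theta_1$. If $|B(\theta)|$ is close to $B_1$, then $e^t\theta$ is close in $L_2$ to one of $\pm e^t\theta_1$, so the expression is below $-B_1/2$. Hence for small $\varepsilon$ the maximal risk is less than $\sigma_1^2+B_1^2=\kappa_L$. □

### 3.3 The cut strip

Let $\Sigma=\{0<\operatorname{Re}\zeta<1\}$. The function
$$z_b(\zeta)=b-\frac{2\delta}\pi\log\sin\frac{\pi\zeta}2$$
maps $\Sigma$ conformally onto $S\setminus(-\infty,b]$. The left side of $\Sigma$ covers $\partial S$ once. On the right side, $z_b(1+i\eta)=y_b(\eta)$. For $y>b$ we have $z_b(\omega_b(y))=y$. Put $J(\zeta)=\{\delta\cot(\pi\zeta/2)\}^{1/2}$, so that $J^2=-z_b'$.

By the Paley–Wiener theorem, the Hardy space $H^2(\Sigma)$ consists of the functions
$$U(\zeta)=(2\pi)^{-1/2}\int e^{(1-\zeta)t}\theta(t)\,dt,\qquad\int(1+e^{2t})|\theta|^2dt<\infty.\tag{15}$$
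The $L_2$ norms of $U$ on the right and left sides are $\|\theta\|_2$ and $\|e^t\theta\|_2$. The function $\theta$ is real exactly when $U$ is real on $(0,1)$.

An analytic function is *outer* if the logarithm of its modulus is the Poisson integral of its boundary values. We use three classical facts, transferred from the disc (Duren (1970)):

- The boundary modulus of a nonzero $H^2$ function has a logarithm that is integrable for harmonic measure.
- Harmonic conjugation is bounded on $L_2$ of harmonic measure.
- If $Q\in H^2$ is outer, then $QH^\infty$ is dense in $H^2$ (Beurling's theorem).

**Lemma 3.** *If $h\in\mathcal H$, then $J\cdot h\circ z_b\in H^2(\Sigma)$, and the integral of its squared modulus over the left side equals*
$$4\|h\|^2-2\|h\|_2^2 .\tag{16}$$
*If $h\ne0$, then $\log|h|\in L_1(\mu)$.*

*Proof.* Linear combinations of the functions $e^{-(z-a)^2}$, $a\in\mathbb R$, are dense in $\mathcal H$. For these, $J\cdot h\circ z_b$ is continuous on $\bar\Sigma$ and decreases rapidly, so it lies in $H^2(\Sigma)$. Its squared boundary norms are $2\int_{-\infty}^bh^2$ and $\int_{\partial S}|h|^2$. The latter equals (16), because $2\cosh2\delta t=4\cosh^2\delta t-2$. Both are at most $4\|h\|^2$, so the general case follows by continuity. The last assertion follows from the first fact above, since $\log|J|$ is integrable. □

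Let $v$ be a weight on $(-\infty,b]$ with $\log v\circ y_b$ integrable against $p_{1/2}$. Its *Szegő function* $O$ is the outer function that is positive on $(0,1)$, has modulus $1$ on the left side, and satisfies $|O(1+i\eta)|^2=1/v(y_b(\eta))$. Thus
$$O(\zeta)^{-2}=\exp\int\log v(y_b(\eta))\,p_\zeta(\eta)\,d\eta,\qquad0<\zeta<1.\tag{17}$$

## 4 Auxiliary results

### 4.1 The pilot sample

Let $m=\lceil n/\log n\rceil$, $\gamma=e^{-\sqrt{\log n}}$ and $\epsilon_n=1/\log n$. From the first $m$ observations form the Kaplan–Meier estimator $\tilde F_m$ and the empirical version $H^*$ of $H$. Let $b$ be the largest point of the grid $n^{-1}\mathbb Z$ with $H^*(b+1/n)\ge\gamma$. Then $b<\tau<x$ almost surely.

Consider the convex set
$$\mathcal C=\Big\{f\in\mathcal F:\sup_{y\le b}|F(y)-\tilde F_m(y)|<\epsilon_n\Big\}.$$
Fix a sequence that is dense in $\mathcal F$ for the norm $\|\cdot\|+\|\cdot\|_1$. Let $f^*$ be its first member in $\mathcal C$ with $\|f^*\|^2<\inf_{\mathcal C}\|f\|^2+\epsilon_n$. If $\mathcal C$ is empty, take the first member of the sequence. With $\lceil y\rceil$ now denoting the least grid point not below $y$, put
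$$R^2=P-\|f^*\|^2+(1+4P)\epsilon_n^{1/2},\qquad v^*(y)=\frac{(f^*(y)+\epsilon_n^{1/4})\,\bar F^*(y)}{H^*(\lceil y\rceil)}\quad(y\le b).$$

The *summary* $D$ consists of $f^*$ and the grid values of $H^*$. It determines $b$, $R$ and $v^*$. It takes only countably many values, so no questions of measurability arise below. We say that $D$ *fits* a pair $(f,G)$, with $f\in\mathcal F$, if
$$|H^*-H|\le\gamma^2\ \text{on the grid},\qquad\sup_{y\le b}|F-F^*|\le2\epsilon_n,\qquad\|f-f^*\|\le R.\tag{18}$$

**Lemma 4.** *Uniformly in $f\in\mathcal F$ and $G$, the summary fits the true pair with probability at least $1-n^{-1+o(1)}$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the first condition fails with probability at most $2e^{-2m\gamma^4}$. If it holds and $n$ is large, then $b\le b'=\max\{y:H(y)\ge\gamma/2\}$. By (11) applied at $b'$, we have $f\in\mathcal C$ outside a further event of probability $O(m^{-1}\gamma^{-4}\epsilon_n^{-2})$. This gives the second condition.

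By convexity, $f^*+\epsilon_n^{1/2}(f-f^*)\in\mathcal C$, so its squared norm is at least $\|f^*\|^2-\epsilon_n$. Hence $2\langle f^*,f-f^*\rangle\ge-(1+4P)\epsilon_n^{1/2}$. The third condition now follows from
$$\|f-f^*\|^2=\|f\|^2-\|f^*\|^2-2\langle f^*,f-f^*\rangle .\qquad□$$

### 4.2 The estimators

Fix $D$, and let $O$ be the Szegő function of $v^*$. It is bounded, because $\log v^*$ is bounded. For $h=f-f^*$, define $\theta$ through (15) by
$$U(\zeta)=(2R)^{\zeta-1}n^{\zeta/2}\,O(\zeta)J(\zeta)\,h(z_b(\zeta)).\tag{19}$$
By Lemma 3, $\theta\in\Theta$ whenever $\|h\|\le R$.

Put $N=\log(2R\sqrt n)$ and $\chi(\eta)=e^{iN\eta}(OJ/|OJ|)(1+i\eta)$. For real $g\in L_2$ define a kernel, vanishing on $(b,\infty)$, by
$$\phi_g(y_b(\eta))=\sqrt{\frac2\pi}\ \frac{\operatorname{Re}\{\chi(\eta)\hat g(\eta)\}}{|J(1+i\eta)|\,v^*(y_b(\eta))^{1/2}},\qquad\eta>0 .$$
Parseval's formula gives $(g,\theta)=(2\pi)^{-1/2}\int U(1+i\eta)\hat g(\eta)\,d\eta$. The integrand takes conjugate values at $\pm\eta$, and $|dy_b|=|J|^2d\eta$. Hence
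$$(g,\theta)=\sqrt n\int\phi_gh\,dy,\qquad\int\phi_g^2v^*dy=\|g\|_2^2+\frac1\pi\operatorname{Re}\int_0^\infty\chi^2\hat g^2d\eta\le2\|g\|_2^2.\tag{20}$$

Next we express $\Psi(h)$ through $\theta$. For $y>b$ and $\zeta=\omega_b(y)$, formula (19) says that
$$h(y)=a(y)\,(\ell_\zeta,\theta),\qquad a(y)=\frac{(2R)^{1-\zeta}n^{-\zeta/2}}{\sqrt{2\pi}\,O(\zeta)J(\zeta)} .$$
Put $\omega^*=\omega_b(x)$, $d_n=2\delta\cot(\pi\omega^*/2)/\log n$ and $A=a(x)d_n^k$. Let $\ell^*=\ell_{\omega^*}$ if $k=0$, and otherwise
$$\ell^*=A^{-1}\int_b^xw(y)\,a(y)\,\ell_{\omega_b(y)}\,dy .$$
This integral converges in the norm $[\,\cdot\,]$, because $[\ell_\zeta]/J(\zeta)=C/\cos(\pi\zeta/2)=O((y-b)^{-1/2})$. We obtain the exact identity
$$\Psi(f)=\Psi(f^*)+\int_{-\infty}^bw\,d(F-F^*)+A\,(\ell^*,\theta).\tag{21}$$

Let $\tilde F$ be the Kaplan–Meier estimator from the other $n-m$ observations, and put $\xi_n(g)=\sqrt n\int\phi_g\,d(\tilde F-F^*)$. To a rule we attach the estimator
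$$\Psi(f^*)+\int_{-\infty}^bw\,d(\tilde F-F^*)+A\big\{T(\xi_n(e))+\xi_n(K(\ell^*-\ell'))\big\},\tag{22}$$
clipped at $\pm\sup_{\mathcal F}|\Psi|$. The simpler estimator of Theorem 1 has $T=0$ and $\ell'=0$.

For the $j$th rule of Lemma 2(a), hold $D$ fixed and let $\rho_{n,j}(D)$ be the supremum of the quadratic risk of (22) over all pairs that $D$ fits. Set it to zero if there are no such pairs. The estimator $\tilde\Psi_n$ uses a rule $j\le n$ that minimizes $\rho_{n,j}(D)$.

### 4.3 Convergence to the limit experiment

Fix $f_0\in\mathcal F$ and a law $G$ satisfying (6). Call a non-random sequence of summaries $D_n$ *regular* if $D_n$ fits $(f_n^\circ,G)$ for some sequence $f_n^\circ\to f_0$ in $L_1$.

In the next two lemmas $D_n$ is regular, $(f_n,G_n)$ is any pair that $D_n$ fits, and $v$ is computed from $(f_n,G_n)$. Write $v_0=f_0/(1-G)$. Note that $\bar F_0(\tau)>0$ by analyticity.

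**Lemma 5.** *(a) $(\tau-b)\log n\to0$, $f^*\to f_0$ locally uniformly, and $\bar F_n(b)\to\bar F_0(\tau)$.*

*(b) For large $n$, $v\le2v^*$ and $|\log v^*|\le C\sqrt{\log n}$ on $(-\infty,b]$. Both $v\circ y_b$ and $v^*\circ y_b$ converge to $v_0\circ y_\tau$ almost everywhere.*

*(c) $\limsup A/\beta_n\le s(f_0)$, $A=n^{-\omega/2+o(1)}$, and $[\ell^*-\ell_\omega]\to0$.*

*Proof.* (a) Let $H^\circ$ be the function $H$ for the pair $(f_n^\circ,G)$. By (18), $H^\circ(b+1/n)>0$, so $b+1/n\le\tau$. Also $H^\circ(b+2/n)\le2\gamma$. If $r=\tau-b-2/n$ is positive, it follows that $1-G\le C\gamma$ on $[\tau-r,\tau]$. This forces $r\to0$, and then (6) gives
$$2\sqrt r\,\log\frac1{C\gamma}\le\int_{\tau-r}^\tau\frac{|\log(1-G(y))|}{\sqrt{\tau-y}}\,dy\to0 .$$
Hence $r\log n\to0$.

By (18), both $F^*-F_0$ and $F_n-F_0$ tend to zero uniformly on $(-\infty,b]$. Every weak limit point of $f^*$ in $\mathcal H$ therefore agrees with $f_0$ on a half-line, and so equals $f_0$. Thus $f^*\to f_0$ weakly and locally uniformly. By weak lower semicontinuity of the norm,
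$$\limsup R^2\le P-\|f_0\|^2.\tag{23}$$

(b) The second derivative of $F_n-F^*$ is bounded. Taylor's formula with step $-\epsilon_n^{1/2}$ gives $|f_n-f^*|\le C\epsilon_n^{1/2}$ on $(-\infty,b]$. On the same half-line, $\bar F_n/\bar F^*\to1$ uniformly and $H_n(y)\ge(1-\gamma)H^*(\lceil y\rceil)$. Together these give $v\le2v^*$.

The bound on $\log v^*$ follows from $\gamma\le H^*\le1$ and the definition of $v^*$. Finally, let $\eta\ne0$ and let $G$ be continuous at $y_\tau(\eta)$. By (18) and monotonicity, both $H_n(y_b(\eta))$ and $H^*(\lceil y_b(\eta)\rceil)$ converge to the value of $\bar F_0(1-G)$ at $y_\tau(\eta)$. This proves the convergence.

(c) Since $\lceil y_b(\eta)\rceil\le y_\tau(\eta)$, and $H^*\ge H^\circ/2$ at grid points up to $b$,
$$\log v^*(y_b(\eta))\le C+|\log(1-G(y_\tau(\eta)))| .$$
By (6), the right side is integrable against $p_\omega$. Also $p_{\omega^*}\le Cp_\omega$. Fatou's lemma and (17) give
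$$\limsup O(\omega^*)^{-2}\le\exp\int\log v_0\,d\mu .$$
By (a), $n^{\omega^*-\omega}\to1$. Together with (23), this proves the first claim. The second holds because $\log|O|$ and $\log R$ are uniformly $O(\sqrt{\log n})$.

The third claim is clear for $k=0$. For $k\ge1$, put $x'=(x+\tau)/2$. On $(b,x')$,
$$a(y)\,[\ell_{\omega_b(y)}]\le n^{-c}\,a(x)\,(y-b)^{-1/2}$$
for some $c>0$ and all large $n$, so this range is negligible. On $[x',x]$, the gradient estimate for the harmonic function $\log|O|$ gives
$$(\log a)'(y)=\frac{\log n}{2\delta}\tan\frac{\pi\omega_b(y)}2+O(\sqrt{\log n}).$$
Hence $a(x-d_nr)/a(x)$ tends to $e^{-r}$, and it is at most $e^{-r/2}$ in this range. Substitute $y=x-d_nr$ in the definition of $\ell^*$. The claim follows from (3), the continuity of $\zeta\mapsto\ell_\zeta$ in $[\,\cdot\,]$, and dominated convergence. □

**Lemma 6.** *Outside an event of probability at most $e^{-(n-m)\gamma/2}$, we have $\xi_n(g)=(g,\theta)+W_n(g)$. Here $W_n(g)$ is linear in $g$ and has mean zero. For large $n$,*
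$$\mathbf EW_n(g)^2\le C_0\|g\|_2^2\quad\text{for all }g,$$
*where $C_0$ depends only on $\bar F_0(\tau)$. For each fixed $g$, $W_n(g)$ converges to $N(0,\|g\|_2^2)$ in law, together with its second moment.*

*Proof.* Put $W_n(g)=\sqrt n\,\mathcal M(\phi_g)$. Everything except the last sentence follows from $H_n(b)\ge\gamma/2$, Lemma 1(a), (20) and Lemma 5.

The open set $\mathcal O=\{\eta>0:f_0(y_\tau(\eta))>0\}$ has full measure in $(0,\infty)$. We first show that
$$\int_0^\infty\chi^j\,q\,d\eta\to0\qquad(j=1,2;\ q\in L_1).\tag{24}$$
It is enough to treat a continuous $q$ supported in the interior of a compact interval $I\subset\mathcal O$. Split the boundary values of $\log|O|$ into their part on $1+iI$ and the rest. Up to a constant, this splits $\arg O(1+i\eta)$ as $\alpha_n(\eta)+\alpha_n'(\eta)$.

The first part of the boundary values converges boundedly almost everywhere, by Lemma 5. So $\alpha_n$ converges in $L_2(I)$.

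The Poisson integral of the second part is $O(\sqrt{\log n})$ and vanishes on the interior of $1+iI$. By reflection and the gradient estimate, $\alpha_n'$ has Lipschitz constant $O(\sqrt{\log n})=o(N)$ near the support of $q$.

Also, $\arg J(1+i\eta)$ is constant for $\eta>0$. So, up to a unimodular constant, the integral in (24) is $\int e^{ijN\eta}q_n\,d\eta$ with $q_n=qe^{ij(\alpha_n+\alpha_n')}$. Shifting $\eta$ by $\pi/(jN)$ shows that its modulus is at most
$$\tfrac12\int\big|q_n(\eta+\pi/(jN))-q_n(\eta)\big|\,d\eta .$$
This tends to zero by the two properties just proved, which gives (24).

Now suppose that $\hat g$ is continuous with compact support in $\mathcal O\cup(-\mathcal O)$. The kernels $\phi_g$ are then uniformly bounded and supported in a fixed compact subset of $(-\infty,\tau)$, where $H_n\ge c>0$. By (20), (24) and Lemma 5(b), $\int\phi_g^2v\,dy\to\|g\|_2^2$. Moreover
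$$\psi(y_b(\eta))=\sqrt{2/\pi}\ \operatorname{Re}\int_0^\eta\chi\,\hat g\,|J|\,\big(f_n/\sqrt{v^*}\big)\circ y_b\;d\eta' .$$
The factor multiplying $\chi$ converges in $L_1$. By (24) and equicontinuity, $\sup|\psi|\to0$. Lemma 1(b) now gives the assertion for such $g$. These functions are dense in $L_2$, and the variance bound extends the assertion to all $g$. □

### 4.4 Least favourable perturbations

**Lemma 7.** *Let $G$ satisfy (6). Let $f_1\in\mathcal F$ satisfy $\|f_1\|^2<P$ and $f_1(y)\ge c/(1+y^2)$ for some $c>0$. Then there are a dense linear subspace $\mathcal U$ of the real space $L_2((1+e^{2t})dt)$ and linear maps $\theta\mapsto h_{n,\theta}$ from $\mathcal U$ to $\mathcal H$ such that, for $\|e^t\theta\|_2<1$:*

*(a) $f_1+h_{n,\theta}\in\mathcal F$ for large $n$, and $\|h_{n,\theta}\|_1\to0$;*

*(b) $\Psi(h_{n,\theta})/\beta_n\to s(f_1)\,(\ell_\omega,\theta)$;*

*(c) for finitely many such $\theta$, the likelihood ratios of $f_1+h_{n,\theta}$ to $f_1$ converge jointly in law, under $f_1$, to $\exp\{W(\theta)-\|\theta\|_2^2/2\}$.*

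*Proof.* In this proof $b=\tau$, $R^2=P-\|f_1\|^2$, and $O$ is the Szegő function of $v_1=f_1/(1-G)$.

*Step 1: the subspace.* Put
$$u_0(\zeta)=\zeta(2-\zeta)e^{\zeta^2},\qquad Q=(2R)^{\zeta-1}OJ\,\zeta(2-\zeta)u_0 .$$
Each factor of $Q$ is outer. Indeed, $J^2$, $\zeta$ and $2-\zeta$ have positive real part, and harmonic polynomials on $\Sigma$ equal their Poisson integrals. The lower bound on $f_1$ makes $O/(1+\zeta)$ bounded, so $Q\in H^2(\Sigma)$.

Let $B\in H^\infty(\Sigma)$. Its Gaussian convolutions in the imaginary direction are entire and bounded on vertical strips. They converge to $B$ boundedly and pointwise in $\Sigma$, so their products with $Q$ converge weakly to $QB$. By Beurling's theorem, the functions $QB$ with $B$ entire and bounded on vertical strips are dense in $H^2(\Sigma)$.

Let $\mathcal U$ consist of the $\theta$ that correspond, through (15), to $U=QB$ with such a $B$ real on $\mathbb R$. Symmetrizing $B$ shows that $\mathcal U$ is dense. To $\theta\in\mathcal U$ we attach $u=\zeta(2-\zeta)u_0B$, so that $U=(2R)^{\zeta-1}OJu$.

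*Step 2: the perturbations.* For such a $u$, and also for $u=u_0$, define $h[u]$ by
$$h[u](z_\tau(\zeta))=n^{-\zeta/2}u(\zeta)+n^{-(2-\zeta)/2}u(2-\zeta).\tag{25}$$
The right side is analytic for $0<\operatorname{Re}\zeta<2$ and invariant under $\zeta\mapsto2-\zeta$. It is therefore an analytic function of $\sin(\pi\zeta/2)$. So $h[u]$ is analytic in the whole strip $S$, and it is real on $\mathbb R$.

For $\zeta\in\bar\Sigma$ with imaginary part $\eta$,
$$|u(\zeta)|+|u(2-\zeta)|\le C|\zeta|e^{-\eta^2/2},\qquad|\zeta|\le|\sin(\pi\zeta/2)|\le e^{\pi|\eta|/2}.$$
Consequently, at $z=z_\tau(\zeta)$,
$$|h[u](z)|\le C\,n^{-\operatorname{Re}\zeta/2}\,e^{-\pi|\operatorname{Re}z-\tau|/(2\delta)}.\tag{26}$$
Thus $h[u]$ is bounded in $\mathcal H$, and $\sup_y(1+y^2)|h[u](y)|\to0$.

To make the total mass zero, note that
$$\int h[u]\,dy=\int_0^1n^{-\zeta/2}u(\zeta)J^2(\zeta)\,d\zeta+O(n^{-1/2}).$$
For $u_0$ this is asymptotic to $8\delta/(\pi\log n)$. For a function $u$ from Step 1, which has a double zero at $0$, it is $O((\log n)^{-2})$. Hence there are numbers $c_n\to0$, linear in $\theta$, such that
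$$h=h_{n,\theta}=h[u]-c_nh[u_0]$$
has integral zero. By (26), the correction does not affect any of the limits below.

*Step 3: proof of (a).* We have $h/f_1\to0$ uniformly, so $f_1+h$ is a density for large $n$, and $\|h\|_1\to0$. By (16) and (25),
$$\|h\|^2\to\tfrac14\int|Ju|^2(i\eta)\,d\eta=R^2\|e^t\theta\|_2^2<R^2 .$$
Since $h\to0$ weakly in $\mathcal H$, the limit of $\|f_1+h\|^2$ is less than $P$.

*Step 4: proof of (b).* On $(\tau,x]$ we have $h[u](y)=n^{-\omega_\tau(y)/2}u(\omega_\tau(y))+O(n^{-1/2})$. Also $\int_{-\infty}^\tau|h|=O(n^{-1/2})$ and $\omega_\tau'(x)=-\delta^{-1}\tan(\pi\omega/2)$. It follows that $\Psi(h)/\beta_n\to u(\omega)$, directly if $k=0$ and by Laplace's method otherwise. By (15), (17) and (7), $u(\omega)=s(f_1)(\ell_\omega,\theta)$.

*Step 5: proof of (c).* The likelihood ratio of one observation is $1+n^{-1/2}\mathcal S$, where
$$\mathcal S=\sqrt n\,\Big\{\Delta\,\frac{h(Z)}{f_1(Z)}-(1-\Delta)\,\frac{\int_{-\infty}^Zh\,dy}{\bar F_1(Z)}\Big\}.$$
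The variable $\mathcal S$ is centred and linear in $\theta$. It is uniformly bounded, by (26) and $Z\le\tau$. On the cut,
$$\sqrt n\,h[u](y_\tau(\eta))=2\operatorname{Re}\{n^{-i\eta/2}u(1+i\eta)\}.$$
By the Riemann–Lebesgue lemma, the censored term of $\mathcal S$ tends to zero, and
$$\mathbf E\mathcal S^2=n\int_{-\infty}^\tau\frac{h^2}{v_1}\,dy+o(1)\ \longrightarrow\ 2\int_0^\infty|OJu|^2(1+i\eta)\,d\eta=\|\theta\|_2^2 .$$
The central limit theorem and a second-order expansion of the logarithm give (c). □

## 5 Proofs of Theorems

**Upper bound: proof of Theorem 1.** Let $f_n^\circ\to f_0$. The estimator is bounded, and $n^{-1+o(1)}=o(\beta_n^2)$. By Lemma 4 we may therefore discard the summaries that do not fit $(f_n^\circ,G)$. The two subsamples are independent. Choosing for each $n$ a nearly worst remaining summary, we see that it suffices to prove
$$\limsup_n\ \beta_n^{-2}\min_{j\le n}\rho_{n,j}(D_n)\le\kappa(\omega)s^2(f_0)\tag{27}$$
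for every regular sequence $D_n$.

Given $\varepsilon>0$, take the rule $j$ supplied by Lemma 2(a). Take pairs $(f_n,G_n)$ that attain $\rho_{n,j}(D_n)$ within $1/n$. By (21) and Lemma 6, outside a negligible event the error of (22) before clipping is $E_0+A(E_1+E_2)$, where
$$E_0=\mathcal M(w\mathbf 1_{(-\infty,b]}),\qquad E_1=T\big((e,\theta)+W_n(e)\big)-(\ell',\theta),$$
$$E_2=W_n\big(K(\ell^*-\ell')\big)-\big(e^{2t}K(\ell^*-\ell'),\theta\big).$$
Here $\theta\in\Theta$ depends on $n$. Clipping does not increase the error. We bound the three terms in turn.

By (12), $\mathbf EE_0^2\le C/(n\gamma)=o(\beta_n^2)$.

The vectors $(e,\theta)$ stay in a bounded set and determine $(\ell',\theta)$. By Lemma 6 and linearity, $W_n(e)$ converges in law to a standard normal vector. Since $T$ is bounded and continuous, passing to subsequences along which $(e,\theta)$ converges gives
$$\limsup\mathbf EE_1^2\le\kappa(\omega)+\varepsilon .$$

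By Lemma 6, the identity in (13) and Lemma 5(c),
$$\limsup\mathbf EE_2^2\le(C_0+1)[\ell_\omega-\ell']^2\le(C_0+1)\varepsilon^2 .$$

Minkowski's inequality and Lemma 5(c) now give
$$\limsup\beta_n^{-1}\rho_{n,j}(D_n)^{1/2}\le s(f_0)\big\{(\kappa(\omega)+\varepsilon)^{1/2}+(C_0+1)^{1/2}\varepsilon\big\}.$$
Letting $\varepsilon\to0$ proves (27).

For the simpler estimator, $E_1=0$ and $\ell'=0$. Since $W_n$ is centred and its second moments converge,
$$\limsup\mathbf EE_2^2\le\|K\ell_\omega\|_2^2+\|e^tK\ell_\omega\|_2^2=\kappa_L(\omega).\qquad□$$

**Lower bound: proof of Theorem 2.** Suppose first that (6) holds. Let $f_1$ be a mixture of $f_0$ with the Cauchy density of scale $2\delta$, the latter having weight $\varrho$. For small $\varrho$, the density $f_1$ is interior to $V$ and satisfies the assumptions of Lemma 7. Since $f_1\ge(1-\varrho)f_0$ and $\|f_1\|\to\|f_0\|$,
$$\liminf_{\varrho\to0}s(f_1)\ge s(f_0).\tag{28}$$

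In the limit experiment, a prior with weights $q_i$ at finitely many points $\theta^{(i)}$ has Bayes risk
$$\mathbf E\min_{t\in\mathbb R}\sum_iq_i\,e^{W(\theta^{(i)})-\|\theta^{(i)}\|_2^2/2}\,\big(t-(\ell_\omega,\theta^{(i)})\big)^2 .\tag{29}$$
By Lemma 2(b), this exceeds $\kappa(\omega)-\varepsilon$ for some such prior. By Fatou's lemma, (29) is lower semicontinuous in the points for the norm of $L_2((1+e^{2t})dt)$. We may therefore take the points in $\mathcal U$, with $\|e^t\theta^{(i)}\|_2<1$.

Put the same weights on the densities $f_1+h_{n,\theta^{(i)}}$, which lie in $V$ for large $n$. Let $\Lambda_{n,i}$ be their likelihood ratios to $f_1$. Then
$$\beta_n^{-2}r_n(V)\ge\mathbf E_{f_1}\min_t\sum_iq_i\,\Lambda_{n,i}\,\big(t-\Psi(h_{n,\theta^{(i)}})/\beta_n\big)^2 .$$
By Lemma 7(b), (c) and Fatou's lemma, the lower limit of the right side is at least $s^2(f_1)(\kappa(\omega)-\varepsilon)$. Let $\varepsilon\to0$ and then use (28).

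Now suppose that (6) fails. Define $G_\varepsilon$ by $1-G_\varepsilon=\max(1-G,\varepsilon)$ on $(-\infty,\tau)$ and $G_\varepsilon(\tau)=1$. This law satisfies (6). Data censored by $G$ can be generated from data censored by $G_\varepsilon$, by a further independent censoring with survival function $\min(1,(1-G)/\varepsilon)$. So the minimax risk under $G$ is at least that under $G_\varepsilon$. The bound just proved for $G_\varepsilon$ tends to infinity as $\varepsilon\to0$, by monotone convergence and Lemma 3. □

**Proof of Theorem 3.** Put $\lambda=z_\alpha\sqrt{(1-\omega)/\omega}$. By (14),
$$\|\theta_\lambda\|_2=z_\alpha,\qquad(\ell_\omega,\theta_\lambda)=z_\alpha\sigma_\lambda+B_\lambda=c_\alpha(\omega).$$
Define $\lambda^*$ in the same way from $\omega^*$, and take the interval
$$\Psi(f^*)+\int_{-\infty}^bw\,d(\tilde F-F^*)+A\,\xi_n(K_{\lambda^*}\ell^*)\ \pm\ A\,c_\alpha(\omega^*).$$

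As before, it suffices to consider regular sequences. By Lemmas 5 and 6, the error of the centre divided by $A$ is the sum of two terms. One converges in law to $N(0,\sigma_\lambda^2)$. The other is a bias of modulus at most $B_\lambda+o(1)$. So each tail probability has upper limit at most $\alpha$. The bound on the half-length is Lemma 5(c).

Conversely, suppose that some valid intervals have half-length at most $c<c_\alpha(\omega)s(f_0)$. Choose $c'>c$ and $q<1$ with $q\,c_\alpha(\omega)s(f_0)>c'$. Let $\Phi$ be the standard normal distribution function, and choose $\alpha'$ with $\alpha<\alpha'<\Phi(-qz_\alpha)$. On a small enough neighbourhood $V$ and for large $n$, the midpoint of the interval exceeds $\Psi(f)+c'\beta_n$ with probability at most $\alpha'$. The same bound holds for its falling below $\Psi(f)-c'\beta_n$.

By (28) and the density of $\mathcal U$, we can choose $f_1$ interior to $V$, and $\theta\in\mathcal U$ near a multiple of $\theta_\lambda$, such that
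$$\|e^t\theta\|_2<1,\qquad\|\theta\|_2<qz_\alpha,\qquad s(f_1)(\ell_\omega,\theta)>c' .$$
Comparing the midpoint with $\Psi(f_1)$ gives a test between the two densities $f_1\pm h_{n,\theta}$. By Lemma 7(a) and (b), its error probabilities eventually sum to at most $2\alpha'$. By Lemma 7(c) and the Neyman–Pearson lemma, the lower limit of this sum is at least $2\Phi(-\|\theta\|_2)>2\alpha'$. This is a contradiction. □

## References

Andersen, P. K., Ø. Borgan, R. D. Gill and N. Keiding (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Belitser, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli 4*, 519–543.

Carleman, T. (1926). *Les fonctions quasi analytiques.* Gauthier-Villars, Paris.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math. 19*, 297–331.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist. 22*, 238–270.

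Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist. 18*, 1416–1437.

Donoho, D. L. and M. G. Low (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist. 20*, 944–970.

Duren, P. L. (1970). *Theory of $H^p$ Spaces.* Academic Press, New York.

Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematisch Centrum, Amsterdam.

Golubev, G. K. and B. Y. Levit (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist. 5*, 357–368.

Goluzin, G. M. and V. I. Krylov (1933). A generalized Carleman formula and its application to analytic continuation of functions. *Mat. Sb. 40*, 144–149. In Russian.

Grabovsky, Y. and N. Hovsepyan (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems 36*, 035001.

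Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete 10*, 269–278.

Ibragimov, I. A. (2004). Estimation of analytic densities based on censored data. *Zap. Nauchn. Sem. POMI 311*, 147–160. In Russian.

Ibragimov, I. A. (2006). On censored sample estimation of a multivariate analytic probability density. *Teor. Veroyatnost. i Primenen. 51*, 95–108. In Russian.

Latimer, N. R. (2013). Survival analysis for economic evaluations alongside clinical trials: extrapolation with patient-level data. *Med. Decis. Making 33*, 743–754.

Sacks, J. and W. Strawderman (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, Vol. 2, 287–304. Academic Press, New York.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT 60*, 901–915.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math. 3*, 127–232.
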